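\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Test}{\textsf{Test}}
\newcommand{\Jump}{\textsf{Jump}}
\newcommand{\Sketch}{\textsf{Sketch}}

\begin{document}

\title{Almost-Linear-Time Influence Centrality in Logarithmic-Depth\\
Networks of Bounded, Strictly Submodular Threshold Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scalable algorithms for influence-based centrality sample reverse-reachable sets. Such sets exist when a cascade is reachability in a random graph, which submodular threshold cascades in general are not. We ask:
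\begin{quote}
{\em Can the influence of every node be estimated without a live-edge graph, and without simulating one cascade per node?}
\end{quote}

We show that it can in networks built from arbitrary triggering nodes and from submodular threshold nodes that meet two conditions. The first two contacts of a threshold node have diminishing returns by a fixed margin. The node either has bounded in-degree or counts its contacts up to a bounded number. Suppose that every directed walk visits threshold nodes $O(\log n)$ times, so that none lies on a cycle. Then in expected time $(m+n)n^{o(1)}$ we estimate the influence spread of all $n$ nodes, with error at most any fixed fraction of the largest spread. Node-by-node simulation takes quadratic time on this class. We also obtain an oracle for group centrality and a $(1-1/e-\eps)$-approximation for influence maximization with up to $2^{(\log n)^{0.99}}$ seeds. If nodes redraw their randomness in every round, cycles are unrestricted, and the method covers sphere-of-influence centralities of radius $O(\log n)$.

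The algorithm rests on a structure theorem for cascading sequences. In such a network of depth $D$, almost every activation can be derived with only $O(D^{1-c})$ nested steps that combine different causes, for a small constant $c>0$. All other steps are cascades started by a single node.
\end{abstract}

\section{Introduction}

The influence of a node depends on the graph around it and on how other nodes respond to their neighbors. Chen, Teng and Zhang~\cite{CTZ18} built a framework for centrality on this observation. Their definitions and characterization theorems apply to every distribution over cascading sequences. Their algorithm applies to the triggering model only.

Influence maximization has a similar gap. The greedy guarantee holds for all submodular threshold models~\cite{KKT03,MR10}, while the near-linear-time algorithms need a live-edge graph~\cite{BBCL14,TSX15,Sed26,Zha26}. This paper concerns the models in between.

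\begin{quote}
{\em Can diminishing returns, with no live-edge graph behind them, make influence-based centrality scalable?}
\end{quote}

\subsection{Motivations}

Consider a node with three in-neighbors. With probability $3/5$ it adopts after one contact, and otherwise it needs two. Its response is submodular, but no random triggering set produces it. By inclusion--exclusion, such a set would contain all three neighbors with probability $3\cdot\frac35-3+1=-\frac15$.

A reverse search that meets this node must sometimes follow two neighbors and later check that one seed set activates both. The search then splits. Over $D$ layers it can split exponentially often in $D$, which removes its advantage at depth $\Theta(\log n)$.

Forward simulation becomes expensive at the same depth. Even with bounded degrees, a constant fraction of the nodes can each start a cascade of linear size. Replacing each response by a nearby triggering response is not safe either, because a constant error per node can compound from layer to layer.

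\subsection{Our Contributions}

Fix constants $\eta\in(0,1)$ and $r\ge2$. Constants in $O(\cdot)$ may depend on them, and $n$ is assumed sufficiently large.

\begin{definition}[Strict and Bounded Responses]\label{def:response}
Let $f:2^N\to[0,1]$ be nondecreasing and submodular, with $f(\emptyset)=0$. It is {\em $\eta$-strict} if
\[
f(\{u\})+f(\{u'\})-f(\{u,u'\})\ge\eta f(N)\qquad\text{for all distinct }u,u'\in N.
\]
It is {\em $r$-bounded} if $|N|\le r$, or if $f(X)$ depends only on $\min(|X|,r)$.
\end{definition}

\begin{definition}[Strict Threshold Network]\label{def:network}
Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Each node $v$ independently draws a set $L_v$ of {\em live} in-neighbors from a given distribution, and has one of two types.
\begin{itemize}
\item A {\em triggering node} becomes active once a member of $L_v$ is active.
\item A {\em threshold node} has an $\eta$-strict, $r$-bounded function $f_v$ and an independent threshold $\theta_v$, uniform in $(0,1]$. It becomes active once the set $X$ of active members of $L_v$ satisfies $f_v(X)\ge\theta_v$.
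\end{itemize}
The network has {\em depth} at most $D$ if every directed walk visits threshold nodes at most $D$ times.
\end{definition}

Cycles of triggering nodes are allowed, and every triggering model has depth $0$. We assume that $f_v$ is given by a table and that $L_v$ can be sampled in time $O(1+\deg v)$, where $\deg v$ is the in-degree. The following are threshold nodes in this sense.
\begin{itemize}
\item Any node of the decreasing cascade model~\cite{KKT05} with in-degree at most $r$ and first-attempt success probabilities at least $\sqrt\eta$. In that model the left side in Definition~\ref{def:response} is at least $f(\{u\})f(\{u'\})$.
\item A node of any in-degree that needs $i$ live contacts with probability $\pi_i$, and otherwise never adopts, where $\pi_1\ge\dots\ge\pi_r$ and $\pi_1-\pi_2\ge\eta$. The example above is of this kind.
\item A node with response $(1-\eta)f(X)+\eta\one[X\ne\emptyset]$, where $f$ is any submodular threshold function of at most $r$ neighbors.
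\end{itemize}

Give each node a weight $a_v\in[0,1]$, and let $\sigma(S)$ be the expected weight of the nodes eventually activated by the seed set $S$. With unit weights, $\sigma(\{v\})$ and $\sigma(S)$ are the individual and group reachability centralities of~\cite{CTZ18}. Put $\sigma^*=\max_v\sigma(\{v\})$. We assume $\sigma^*\ge1$, which unit weights guarantee.

\begin{theorem}[Centrality Oracle]\label{thm:main}
There is a constant $c=c(\eta,r)>0$ with the following property. Consider a strict threshold network of depth at most $D$, where $1\le D\le n$. Let $1/n\le\eps\le1/2$, and put
\[
Q=(D\log n)^{O\left(D^{1-c}\log^{c}(1/\eps)\right)}.
\]
In expected time $O(Q\eps^{-2}(m+n))$ one can build a data structure that, for any fixed $S\subseteq V$, returns $\hat\sigma(S)$ in expected time $O(Q\eps^{-2}|S|)$. With probability at least $1-n^{-3}$,
\[
|\hat\sigma(S)-\sigma(S)|\le\eps\max\{\sigma(S),\sigma^*\}.
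\]
\end{theorem}

The exponent of the overhead $Q$ is sublinear in the depth. This gives almost-linear time at the depth where simulation becomes quadratic.

\begin{corollary}[Logarithmic Depth]\label{cor:log}
Fix $\eps>0$. In a strict threshold network of depth $O(\log n)$, each of the following takes expected time $(m+n)n^{o(1)}$ and succeeds with probability at least $1-1/n$:
\begin{enumerate}
\item[(a)] estimating $\sigma(\{v\})$ for all nodes $v$ to within $\eps\sigma^*$;
\item[(b)] finding $k$ seeds whose spread is at least $1-1/e-\eps$ times the optimum, for $k\le2^{(\log n)^{0.99}}$.
\end{enumerate}
\end{corollary}

The restriction on cycles disappears if the random choices are renewed in each round.

\begin{corollary}[Redrawn Thresholds]\label{cor:redraw}
Let $G$ be any directed graph with nodes of the two types above. Suppose that $L_v$ and $\theta_v$ are redrawn independently in every round and that active nodes stay active. Let $g$ be nonincreasing, with $g(0)=1$ and $g(d)=0$ for $d>\tau$, where $\tau=O(\log n)$. Define the sphere-of-influence centrality $\psi(S)=\E\sum_v g(d_v)$, where $d_v$ is the round in which $v$ becomes active. Then Corollary~\ref{cor:log} holds with $\psi$ in place of $\sigma$.
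\end{corollary}

Our main technical result is Theorem~\ref{thm:structure}. It distinguishes two ways to extend a derivation of an activation. A {\em jump} follows the cascade that one active node would cause alone, including all cooperation among its own descendants. A {\em joint step} applies one layer of thresholds to a whole set of active nodes. Reversing a jump turns a set of targets into a single new set, whereas reversing a joint step splits the search. We prove that, apart from a small fraction of activations, jumps of length $O(D^{1-c})$ and $O(D^{1-c})$ nested joint steps suffice.

In summary, we give (a) a structure theorem for strictly submodular cascades in layered networks of bounded nodes; (b) a reverse sample that replaces the reverse-reachable set in these networks; and (c) the resulting algorithms at logarithmic depth. The constant $c$ that we obtain is very small, so the improvement is asymptotic. We do not treat Shapley centrality, or cycles through nodes that keep their thresholds.

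\subsection{Related Work}

Kempe, Kleinberg and Tardos introduced the triggering, general threshold and decreasing cascade models~\cite{KKT03,KKT05}. They also reduced processes with redrawn thresholds to layered graphs, and Corollary~\ref{cor:redraw} uses that reduction. Mossel and Roch~\cite{MR10} proved that nondecreasing submodular local functions, with independent uniform thresholds, give a nondecreasing submodular weighted spread. We use their theorem only to analyze the greedy algorithm. A local function comes from a triggering set exactly when its differences of all orders alternate in sign; see~\cite{CLSSZ18} and, for the hierarchy of finite orders,~\cite{Che26}. Our strictness condition involves second differences only.

Reverse sampling goes back to Cohen~\cite{Coh97} and was brought to influence maximization by Borgs, Brautbar, Chayes and Lucier~\cite{BBCL14}. For independent cascades, Seddighin~\cite{Sed26} and Zhang~\cite{Zha26} recently removed the dependence of the running time on the budget. Chen and Teng~\cite{CT17} and Chen, Teng and Zhang~\cite{CTZ18} adapted the method to centrality. Our outer sampling loop, including the search for the right scale, follows these works and~\cite{TSX15}. The object being sampled is new.

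The closest algorithms for general submodular threshold models are those of Sadeh, Cohen and Kaplan~\cite{SCK20} and of Spaeh, Haris, Ene and Nguyen~\cite{SHEN26}. They cover more models than we do, and they greatly reduce the number of threshold vectors that must be sampled. In the absence of live-edge samples, however, they evaluate each candidate by its own simulation. This costs order $nm$ in the worst case even for one seed. The error guarantee of Theorem~\ref{thm:main} has the form used in~\cite{SCK20}. We know of no published subquadratic algorithm for the class in Corollary~\ref{cor:log}.

Our proofs borrow three standard devices: the core property of marginal vectors~\cite{Sha71}, the backward walks of the voter model~\cite{HL75}, and color coding~\cite{AYZ95}.

\section{The Structure of Strictly Submodular Cascades}\label{sec:structure}

This section states the structure theorem and the lemmas behind it. All proofs are in the appendix.

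\subsection{Jumps and Joint Steps}

A {\em layered network} has layers $V_0,\dots,V_D$. Each $v\in V_\ell$ with $\ell\ge1$ has in-neighbors $N(v)\subseteq V_{\ell-1}$, an $\eta$-strict, $r$-bounded function $f_v$ on $N(v)$, and an independent uniform threshold. An OR of any number of inputs is such a node. For $X\subseteq V_s$ and $\ell\ge s$, let $C_{s,\ell}(X)$ be the set activated in layer $\ell$ when exactly $X$ is active in layer $s$.

\begin{definition}[Cascade with Few Joint Steps]\label{def:Y}
Fix a jump length $\rho\ge1$ and a seed set $S\subseteq V_0$. Put $Y_S(\ell,x)=\emptyset$ for integers $x<0$. For $x\ge0$, put $Y_S(0,x)=S$ and
\[
Y_S(\ell,x)=C_{\ell-1,\ell}\bigl(Y_S(\ell-1,x-1)\bigr)\ \cup
\bigcup_{\max(0,\ell-\rho)\le s<\ell}\ \ \bigcup_{u\in Y_S(s,x)}C_{s,\ell}(\{u\}).
\]
The first term is a joint step, and the others are jumps.
\end{definition}

All these sets use the same thresholds. Induction on $\ell$ gives the following facts. The set $Y_S(\ell,x)$ depends only on layers up to $\ell$ and grows with $x$. It is contained in $C_{0,\ell}(S)$, with equality when $x\ge\ell$. Derivations also concatenate: if the construction, restarted in layer $s$ from $Y_S(s,x)$, reaches $v\in V_\ell$ with $x'$ joint steps, then $v\in Y_S(\ell,x+x')$.

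\begin{theorem}[Few Joint Steps Suffice]\label{thm:structure}
There is $c=c(\eta,r)>0$ such that, for all $D\ge1$ and $\eps\in(0,1/2]$, there are integers $K,\rho\le D$ with
\[
K+\rho=O\bigl(D^{1-c}\log^c(1/\eps)\bigr)
\]
and the following property. In every layered network with layers $V_0,\dots,V_D$, for every $S\subseteq V_0$ and $t\in V_D$,
\[
\Pr[t\in Y_S(D,K)]\ge(1-\eps)\Pr[t\in C_{0,D}(S)].
\]
\end{theorem}

Jumps over several layers are needed. Take a chain of diamonds, in each of which a node feeds two copies of itself into a node that is an AND with constant probability and an OR otherwise. With $\rho=1$, every AND costs a joint step.

Strictness is needed too. Take a complete binary in-tree with all leaves seeded and $f_v(X)=|X|/2$. Each node is an OR or an AND with equal probability. Its number of joint steps is accordingly the minimum over its children, or the maximum plus one. The expected number at the root is therefore $D/2$, for every $\rho$.

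\subsection{Conditioning on the Cascading Sequence}

Call a layered network {\em full} if $f_v(N(v))=1$ for every $v\notin V_0$. In a full network, seeding $V_0$ activates every node. Revealing the cascading sequence, without revealing the thresholds, always produces a full network.

\begin{lemma}[Conditioning]\label{lem:condition}
Condition on the sequence $W_\ell=C_{0,\ell}(S)$, $0\le\ell\le D$. Then the nodes of $W_0,\dots,W_D$, with functions $f_v/f_v(N(v)\cap W_{\ell-1})$ for $v\in W_\ell$ and correspondingly rescaled thresholds, form a full layered network. It determines every cascade started from a subset of some $W_s$, and every set $Y_S(\ell,x)$.
\end{lemma}

Strictness is used in the structure theorem through two local inequalities. The weights in the first are Shapley values.

\begin{lemma}[Local Weights]\label{lem:weights}
There is $p=p(\eta,r)>1$ such that every node $v\notin V_0$ of a full network has probability vectors $w_v$ and $w'_v$ on $N(v)$ with
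\begin{align}
f_v(X)&\ge\eta+(1-\eta)w_v(X)&&\text{for }\emptyset\ne X\subseteq N(v),\label{eq:w1}\\
1-f_v(X)&\le w'_v(N(v)\setminus X)^p&&\text{for }X\subseteq N(v).\label{eq:w2}
\end{align}
\end{lemma}

Each inequality has a global form whose constant does not deteriorate with depth. The first says that a single seed often suffices.

\begin{lemma}[Single Seed]\label{lem:single}
In every layered network, for $S\subseteq V_0$ and $t\in V_\ell$,
\[
\Pr\bigl[t\in C_{0,\ell}(\{u\})\text{ for some }u\in S\bigr]\ge\eta\Pr[t\in C_{0,\ell}(S)].
\]
\end{lemma}

The second says that a small loss of seeds causes an even smaller loss at the target. In a full network, walk backward from $t$, moving from $v$ to an in-neighbor drawn from $w'_v$. Let $\mu_t(u)$ be the probability of visiting $u$. This is a probability measure on each layer before $t$.

\begin{lemma}[Contraction]\label{lem:contract}
In a full network, for $X\subseteq V_s$ and $t\in V_\ell$ with $\ell>s$,
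\[
\Pr[t\notin C_{s,\ell}(X)]\le\mu_t(V_s\setminus X)^p.
\]
\end{lemma}

\subsection{A Gain at Every Scale}

For a node $t\in V_\ell$ of a full network, let $T_t=\min\{x:t\in Y_{V_0}(\ell,x)\}$. Thus $T_t\le\ell$.

By Lemma~\ref{lem:single}, a block of at most $\rho$ layers can be crossed without a joint step with constant probability. By Lemma~\ref{lem:contract}, the rare entry nodes that needed many joint steps have little effect. Together these facts save a constant fraction of the cost of a block. The saving can be taken again for blocks of blocks.

\begin{lemma}[Moment Bound]\label{lem:moment}
There are an integer $b\ge2$ and a real $M>1$, depending only on $\eta$ and $r$, with the following property. If $j\ge0$ and $(b+1)^j\le\rho$, then every node $t\in V_\ell$ of a full network satisfies
\[
\E\exp\bigl(T_t/b^{j+1}\bigr)\le M^{\lceil\ell/(b+1)^j\rceil}.
\]
\end{lemma}

At each scale the length of a block is multiplied by $b+1$, while its cost is multiplied by only $b$. This gives the exponent in Theorem~\ref{thm:structure}.

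\section{Efficient Algorithm for Strict Threshold Networks}\label{sec:algorithm}

\subsection{Reduction to Layers}

Fix the live sets of a network of depth at most $D$. Let the {\em level} of $v$ be the largest number of threshold nodes on a walk ending at $v$. Write $u\leadsto v$ if there is a path of live edges from $u$ to $v$ on which every node after $u$ is a triggering node. In particular $v\leadsto v$.

We define a layered network with layers $0,\dots,D'$, where $D'=2D+1$. Every layer contains a copy of $V$.
\begin{itemize}
\item In layer $2i$, for $i\ge1$, each copy repeats its value from layer $2i-1$. This layer also has a node $v^*$ for each threshold node $v$ of level $i$. It applies $f_v$ and $\theta_v$ to the copies of $L_v$.
\item In layer $2i+1$, the copy of $v$ is the OR of all nodes $u$ and $u^*$ of layer $2i$ with $u\leadsto v$.
\end{itemize}
The in-neighbors of a threshold node have smaller level. By induction, layer $2i+1$ shows the final state of every node of level at most $i$. The last layer therefore shows the final active set.

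This network is never written down. Live sets and thresholds are drawn when first needed, and the odd layers are traversed by reverse search in $G$.

\subsection{Reverse Samples}

We first reverse one layer. If many targets have an active in-neighbor, strictness makes it almost certain that one of them needs only a single contact. If few do, random colors separate them.

\begin{lemma}[One-Layer Test]\label{lem:test}
Let $\Lambda\ge1$ and $R\subseteq V_\ell$. From the thresholds in $R$ and fresh random bits, a procedure $\Test(\ell,R)$ builds $B=O(\Lambda^5)$ subsets of $V_{\ell-1}$ and a Boolean rule. The rule reads which subsets meet a set $X$, takes time $O(B)$, and answers no if none does. For every fixed $X\subseteq V_{\ell-1}$:
\begin{enumerate}
\item[(a)] the rule decides whether $C_{\ell-1,\ell}(X)$ meets $R$, with error probability at most $2e^{-\Lambda}$;
\item[(b)] $\Pr[X\text{ meets one of the subsets}]\le\eta^{-1}\Pr[C_{\ell-1,\ell}(X)\text{ meets }R]$.
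\end{enumerate}
The construction takes time $O\bigl(B+B\sum_{v\in R}(1+|N(v)|)\bigr)$.
\end{lemma}

On an odd layer we instead let $\Test$ return the single set of all in-neighbors of $R$, found by reverse search. Properties (a) and (b) are then immediate.

For $R\subseteq V_\ell$, the procedure $\Jump(s,\ell,R)$ is meant to return
\[
\{u\in V_s: C_{s,\ell}(\{u\})\text{ meets }R\}.
\]
It applies $\Test$ to $R$, then to each resulting set, and so on down to layer $s$. This gives a tree of rules with at most $B^{\ell-s}$ leaves. It evaluates the tree on $\{u\}$ for each $u$ in a leaf, and returns the accepted nodes. Since its output is a single set, the costs of successive jumps add.

\begin{algorithm}[h]
\caption{$\Sketch(\ell,x,R)$: a rule that decides, for a seed set $S$, whether $Y_S(\ell,x)$ meets $R$.}
\begin{algorithmic}[1]
\STATE $R_\ell=R$
\FOR{$s=\ell-1$ down to $0$}
\STATE $R_s=\bigcup_{s<s'\le\min(\ell,s+\rho)}\Jump(s,s',R_{s'})$
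\ENDFOR
\STATE store $R_0$
\IF{$x\ge1$}
\FOR{$s=1$ to $\ell$}
\STATE run $\Test(s,R_s)$, and build $\Sketch(s-1,x-1,R')$ for each set $R'$ that it produces
\ENDFOR
\ENDIF
\STATE \textbf{rule:} accept $S$ if $S$ meets $R_0$, or if one of these tests accepts when given the answers of its recursive sketches
\end{algorithmic}
\end{algorithm}

Let $a=\sum_v a_v$. A {\em reverse sample} draws a root $t$ with probability $a_t/a$ and builds $\Sketch(D',K,\{t\})$ with fresh live sets and thresholds. Here $K$ and $\rho$ come from Theorem~\ref{thm:structure} for depth $D'$ and error $\eps/2$, and $\Lambda$ is a sufficiently large constant times $D\log n$. A reverse-reachable set asks whether the seeds meet one set. A reverse sample asks this for several sets and combines the answers.

\begin{lemma}[Reverse Samples]\label{lem:sample}
For every fixed $S$,
\[
(1-\eps/2)\frac{\sigma(S)}a-n^{-3}\le\Pr[\text{the sample accepts }S]\le\frac{\sigma(S)}a+n^{-3}.
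\]
With $Q$ as in Theorem~\ref{thm:main}, the rule has size at most $Q$. Each node occurs in the sample with probability at most $Q\sigma^*/a$, and the sample is built in expected time $O(Q(m+n)\sigma^*/a)$.
\end{lemma}

Averaging independent samples gives accuracy at any chosen scale. Theorem~\ref{thm:main} follows by searching for a scale close to $\sigma^*$.

\begin{theorem}[Accuracy at a Given Scale]\label{thm:scale}
In the setting of Theorem~\ref{thm:main}, let $1\le H\le a$. In expected time $O(Q\eps^{-2}(m+n)(1+\sigma^*/H))$ one can build a data structure that answers any fixed $S$ in expected time $O(Q\eps^{-2}|S|(1+\sigma^*/H))$. Its error is at most $\eps\max\{\sigma(S),H\}$ with probability at least $1-n^{-5}$.
\end{theorem}

\section{Future Work}

The main open question concerns cycles through nodes that keep their thresholds. There the cascading sequence also reveals that a node resisted earlier contacts, so Lemma~\ref{lem:condition} no longer gives a strict network.

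A second question is how many joint steps are really needed. For fixed $\eps$ and unrestricted jumps, we know of no strict networks in which this number grows with $D$. A better bound would extend the algorithm to deeper networks.

Our algorithm also leaves open responses that are submodular but not strict, polynomially large budgets, and the Shapley centralities of~\cite{CT17,CTZ18}. The tree example in Section~\ref{sec:structure} limits our structure theorem, but it is not a lower bound for algorithms.

\appendix
\section{Omitted Proofs}

\subsection{Proofs for Section~\ref{sec:structure}}

\begin{proof}[Proof of Lemma~\ref{lem:condition}]
For each $v\in V_\ell$ with $\ell\ge1$, the conditioning event specifies whether $\theta_v\le f_v(N(v)\cap W_{\ell-1})$, and it specifies nothing else. It is a product event, so the thresholds remain independent. For $v\in W_\ell$, the ratio $\theta_v/f_v(N(v)\cap W_{\ell-1})$ is uniform in $(0,1]$.

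Restricting a function to a subset of its inputs and rescaling it preserves both parts of Definition~\ref{def:response}. The new network is therefore layered and full. By monotonicity, a cascade started inside $W_s$ stays inside the later sets $W_\ell$. It is thus determined by the new network, and so are the sets $Y_S(\ell,x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Write $f=f_v$ and $N=N(v)$, and put $h(X)=f(X)-\eta\one[X\ne\emptyset]$. The first and second differences of $h$ equal those of $f$, except at $\emptyset$. Strictness and $f(N)=1$ make the second differences at $\emptyset$ nonpositive. Together with monotonicity they also give $f(\{u\})\ge\eta$ for every $u$, which is trivial if $|N|=1$. Hence $h$ is nondecreasing and submodular, with $h(\emptyset)=0$ and $h(N)=1-\eta$.

For any order of $N$, the marginal values of $h$ along that order are nonnegative and sum to $1-\eta$. By submodularity, their sum over $X$ is at most $h(X)$. Let $(1-\eta)w$ be their average over all orders. This proves~\eqref{eq:w1}.

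Let $w'$ be the mixture of $w$ and the uniform vector with weights $1-\eta/2$ and $\eta/2$. Define $p>1$ by $(\eta/(2r))^{p-1}=1-\eta/2$. Inequality~\eqref{eq:w2} is trivial if $X=\emptyset$ or $f(X)=1$. Otherwise put $d=w'(N\setminus X)$. By~\eqref{eq:w1},
\[
1-f(X)\le(1-\eta)w(N\setminus X)\le(1-\eta/2)d .
\]
It remains to show $d\ge\eta/(2r)$, since then $1-\eta/2\le d^{p-1}$. If $|N|\le r$, this follows from $X\ne N$. If $f$ depends only on $\min(|X|,r)$, then $w'$ is uniform and $|X|<\min(|N|,r)$. So $d\ge1/(|X|+1)\ge1/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
By Lemma~\ref{lem:condition}, we may assume that the network is full and $S=V_0$. We must show that the left side is at least $\eta$.

Regard the nodes of $V_0$ as colors, each colored by itself. Every other node $v$ independently picks a parent from $w_v$ and takes its color. Let $\Gamma$ contain each color independently with probability $\eta$. These choices are independent of the thresholds.

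List the nodes outside $V_0$ layer by layer as $v_1,\dots,v_J$. For $0\le j\le J$ and each color $u$, define $u$-activity in {\em hybrid $j$} as follows.
\begin{itemize}
\item A node of $V_0\cup\{v_1,\dots,v_j\}$ is $u$-active if its color is $u$.
\item A later node is $u$-active if its $u$-active in-neighbors meet its threshold.
\end{itemize}
Let $\mathcal E_j$ be the event that $t$ is $u$-active in hybrid $j$ for some $u\in\Gamma$. Then $\mathcal E_0$ implies the event in the lemma, and $\Pr[\mathcal E_J]=\eta$. It suffices to prove $\Pr[\mathcal E_{j-1}]\ge\Pr[\mathcal E_j]$.

Put $v=v_j$. Fix the colors of all earlier nodes and the thresholds of all later nodes. Let $X_u$ be the set of in-neighbors of $v$ with color $u$, and let $\omega_u=w_v(X_u)$, so that $\sum_u\omega_u=1$.

For each $u$, the $u$-activity of $t$ is a nondecreasing function of the $u$-activity of $v$. It is the same function in both hybrids. Call $u$ {\em sure} if this function is constantly true, and {\em pivotal} if it is the identity. If $\Gamma$ contains a sure color, both events hold. Condition on the contrary. This does not affect the membership of pivotal colors in $\Gamma$.

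Let $P$ be the set of pivotal colors with $\omega_u>0$, and put $\Omega=\sum_{u\in P\cap\Gamma}\omega_u$. The conditional probability of $\mathcal E_j$ is $\E\Omega=\eta\sum_{u\in P}\omega_u$. That of $\mathcal E_{j-1}$ is at least $\E\max_{u\in P\cap\Gamma}f_v(X_u)$, where an empty maximum is $0$. A maximum is at least a weighted average, so Jensen's inequality gives
\begin{align*}
\E\max_{u\in P\cap\Gamma}f_v(X_u)
&\ge\sum_{u\in P}\eta\,\omega_uf_v(X_u)\,\E[1/\Omega\mid u\in\Gamma]\\
&\ge\sum_{u\in P}\eta\,\omega_u\,\frac{f_v(X_u)}{\omega_u+\eta(1-\omega_u)} .
\end{align*}
Each fraction is at least $1$ by~\eqref{eq:w1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $I_v$ indicate that $v$ is inactive in the cascade from $X$, and let $q_v=\E I_v$. The threshold of a node $v$ after layer $s$ is independent of its inputs. So~\eqref{eq:w2} and Minkowski's inequality give
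\[
q_v^{1/p}\le\Bigl\|\sum_{u\in N(v)}w'_v(u)I_u\Bigr\|_p\le\sum_{u\in N(v)}w'_v(u)\,q_u^{1/p}.
\]
Iterate down to layer $s$, where $q_u=\one[u\notin X]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
{\em Constants.} Put $d_0=(1-\eta/2)^{1/p}<1$. Choose $\xi>0$ and $\kappa$ with $(1+\xi)d_0^{p-1}<\kappa<1$. Put
\[
M=\max\Bigl\{3,\frac2{1-\kappa}\Bigr\},\qquad \Theta=\frac{1+\kappa}2M,
\]
so that $\kappa M+1\le\Theta<M$. Finally choose $b\ge2$ so large that
\begin{equation}\label{eq:b}
p-1-\frac pb\ge0,\qquad
(1+\xi)\,\xi^{-1/b}\frac b{b-1}\,d_0^{\,p-1-p/b}\le\kappa,\qquad
\Theta^{b+1}\le M^b .
\end{equation}

{\em The induction.} Let $\mathcal P_j$ be the statement that $\E\exp(T_t/b^j)\le M^b$ for every node $t$ in a layer at most $(b+1)^j$ of every full network. The statement $\mathcal P_0$ holds because $T_t\le1$ there.

Assume $\mathcal P_j$ and $(b+1)^j\le\rho$, and write $Z_v=\exp(T_v/b^{j+1})$. We claim that for $t\in V_\ell$ and $0<\ell-s\le(b+1)^j$,
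\begin{equation}\label{eq:block}
\E[Z_t\mid\text{thresholds in layers}\le s]\le\Theta\sum_{u\in V_s}\mu_t(u)Z_u .
\end{equation}
Applying~\eqref{eq:block} to consecutive blocks gives $\E Z_t\le\Theta^{\lceil\ell/(b+1)^j\rceil}$ in every layer $\ell$. This is the bound of the lemma for $j$. By the last condition in~\eqref{eq:b}, it also gives $\mathcal P_{j+1}$. So it remains to prove~\eqref{eq:block}.

{\em Quantiles.} Fix the thresholds in layers up to $s$. Layers $s,\dots,\ell$ still form a full network with independent uniform thresholds. For $d\in(0,1)$, put
\[
x(d)=\min\bigl\{x:\mu_t(\{u\in V_s:T_u>x\})\le d\bigr\},\qquad
X_d=\{u\in V_s:T_u\le x(d)\},
\]
and $y(d)=\exp(x(d)/b^{j+1})$. The function $y$ is the nonincreasing rearrangement of $(Z_u)_{u\in V_s}$ under $\mu_t$. Hence
\[
I:=\int_0^1y(d)\,\mathrm{d}d=\sum_{u\in V_s}\mu_t(u)Z_u .
\]
Likewise put $z(q)=\inf\{\alpha:\Pr[Z_t>\alpha]\le q\}$, so that $\E Z_t=\int_0^1z(q)\,\mathrm{d}q$. We bound this integral in two parts.

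{\em Crossing by a jump.} By Lemmas~\ref{lem:contract} and~\ref{lem:single}, some single node of $X_{1/2}$ activates $t$ with probability at least $\eta(1-2^{-p})\ge\eta/2$. Since $\ell-s\le\rho$, this event implies $T_t\le x(1/2)$. Thus $z(q)\le y(1/2)\le2I$ for $q\ge1-\eta/2$, and
\begin{equation}\label{eq:low}
\int_{1-\eta/2}^1z(q)\,\mathrm{d}q\le I .
\end{equation}

{\em Crossing by induction.} Fix $d$. By Lemma~\ref{lem:contract}, $X_d$ fails to activate $t$ with probability at most $d^p$. When it does activate $t$, let $T'$ be the least number of joint steps needed to reach $t$ from $X_d$. Concatenation gives $T_t\le x(d)+T'$.

Condition on any cascading sequence of $X_d$ that contains $t$. Lemma~\ref{lem:condition} and $\mathcal P_j$ give $\E\exp(T'/b^j)\le M^b$ under this conditioning. By Markov's inequality, for every $\delta>0$,
\[
\Pr\bigl[Z_t>M\delta^{-1/b}y(d)\bigr]\le d^p+\delta .
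\]
Take $\delta=\xi d^p$ and substitute $q=(1+\xi)d^p$. The range $q\le1-\eta/2$ lies within $d\le d_0$, so
\[
\int_0^{1-\eta/2}z(q)\,\mathrm{d}q\le(1+\xi)\,\xi^{-1/b}M\int_0^{d_0}y(d)\,p\,d^{\,p-1-p/b}\,\mathrm{d}d .
\]
The function $y$ is nonincreasing and the power of $d$ is nondecreasing. By Chebyshev's integral inequality, the last integral is at most
\[
\frac I{d_0}\int_0^{d_0}p\,d^{\,p-1-p/b}\,\mathrm{d}d=\frac b{b-1}\,d_0^{\,p-1-p/b}\,I .
\]
By~\eqref{eq:b}, this part of $\E Z_t$ is at most $\kappa MI$. Adding~\eqref{eq:low} gives $\E Z_t\le(\kappa M+1)I\le\Theta I$, which is~\eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Define $c\in(0,1/2)$ by $b=(b+1)^{1-2c}$, and put $\lambda=\max\{1,\ln(1/\eps)\}$. If $\lambda\ge D$, take $K=D$ and $\rho=1$, for which $Y_S(D,K)=C_{0,D}(S)$.

Otherwise let $\rho=(b+1)^j$ be the largest power of $b+1$ not exceeding $\sqrt{D/\lambda}$, and put
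\[
K=\min\Bigl\{D,\ \bigl\lceil b^{j+1}\bigl(\lceil D/\rho\rceil\ln M+\lambda\bigr)\bigr\rceil\Bigr\}.
\]
We have $b^j=\rho^{1-2c}$ and $\lambda\le D/\rho$. So $K=O(D\rho^{-2c})=O(D^{1-c}\lambda^c)$. Also $\rho\le\sqrt D\le D^{1-c}$.

Condition on any cascading sequence of $S$ that contains $t$. By Lemma~\ref{lem:condition}, the event $t\notin Y_S(D,K)$ is the event $T_t>K$ in a full network. It is impossible if $K=D$. Otherwise Lemma~\ref{lem:moment} and Markov's inequality bound its probability by $e^{-\lambda}\le\eps$. Now average over the sequences.
\end{proof}

\subsection{Proofs for Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Call $v\in R$ {\em alive} if $\theta_v\le f_v(N(v))$. A {\em clause} $(L,j)$, with $1\le j\le r$, is the condition $|X\cap L|\ge j$. Given its threshold, an alive node is an OR of at most $2^r$ clauses. A counting node has one clause. Any other node has a clause $(L,|L|)$ for each minimal set $L$ that meets its threshold. Nodes that are not alive have no clauses.

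{\em Construction.} The first subset $R^0$ is the union of the sets $L$ over all clauses $(L,1)$ of nodes in $R$. Put $\beta=\lceil3(2^r\Lambda/\eta)^2+3r^2\rceil$, and repeat the following $\lceil18\Lambda\rceil$ times independently.

Give every clause, and every node occurring in a clause, an independent uniform color in $[\beta]$. For $j\in[r]$ and $\alpha,\alpha'\in[\beta]$, let $R^{j,\alpha,\alpha'}$ consist of the nodes of color $\alpha'$ that occur in a clause $(L,j)$ of color $\alpha$. The repetition votes yes if, for some $j$ and $\alpha$, the set $X$ meets $R^{j,\alpha,\alpha'}$ for at least $j$ values of $\alpha'$.

The rule answers yes if $X$ meets $R^0$ or if a majority of the repetitions vote yes. There are $O(\Lambda\beta^2)=O(\Lambda^5)$ subsets, and the time bounds follow.

{\em Part (a).} Condition on which nodes are alive. Call an alive node {\em touched} if $N(v)$ meets $X$. Strictness and monotonicity give $f_v(\{u\})\ge\eta f_v(N(v))$ for every $u\in N(v)$. So each touched node, independently and with probability at least $\eta$, is activated by a single member of $X$. In that case $X$ meets $R^0$. Whenever $X$ meets $R^0$, the answer yes is correct.

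If more than $\Lambda/\eta$ nodes are touched, then $X$ meets $R^0$ except with probability $e^{-\Lambda}$. Otherwise fix all the thresholds. At most $2^r\Lambda/\eta$ clauses $(L,j)$ have $L\cap X\ne\emptyset$. If some clause is satisfied, fix one, together with $j$ nodes that satisfy it.

In each repetition, with probability at least $2/3$, the clauses meeting $X$ receive distinct colors, and so do the fixed nodes. The vote is then correct. Indeed, a yes vote exhibits $j$ distinct nodes of $X$ in a single clause $(L,j)$, and the fixed nodes, if they exist, force a yes vote. By Hoeffding's inequality, the majority is wrong with probability at most $e^{-\Lambda}$.

{\em Part (b).} The set $X$ meets a subset only if some node is touched. Given any set of alive nodes for which this happens, that node is activated with probability at least $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
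Fix the root and the live sets for now. The recursion of $\Sketch$ has depth at most $K$ and branching at most $D'B$. Each call makes at most $D'\rho$ jumps, and each jump creates $O(B^\rho)$ sets. So the numbers of sets and tests are at most
\[
Q_0=(D'B)^{O(K+\rho)}.
\]
By Theorem~\ref{thm:structure}, every fixed power of $Q_0\eta^{-(K+\rho)}$ has the form allowed for $Q$. The shape of the recursion is deterministic.

{\em Independence.} A set created in layer $i$ depends only on thresholds in later layers and on the random bits of earlier calls to $\Test$. This holds whether or not those calls were correct. The sets $Y_S(i-1,x)$ and $C_{s,i-1}(\{u\})$ depend only on layers before $i$. For a test in layer $i$, we may therefore fix its target and one such input, and apply Lemma~\ref{lem:test}.

{\em Accuracy.} Require each test in layer $i$ inside $\Jump(s,\cdot,\cdot)$ to be correct on $C_{s,i-1}(\{u\})$ for all $u\in V_s$. Require each test in layer $s$ called directly by $\Sketch(\cdot,x,\cdot)$ to be correct on $Y_S(s-1,x-1)$. Layers have at most $2n$ nodes, so some requirement fails with probability at most $4nQ_0e^{-\Lambda}$. Since $K,\rho\le D'$ and $D\le n$, we have $\log Q_0=O(D\log(n\Lambda))$. Our choice of $\Lambda$ thus makes the failure probability at most $n^{-3}$.

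Suppose that all requirements hold. Then every jump returns its intended set, by induction along its tree. Unrolling the jumps in Definition~\ref{def:Y} shows that $Y_S(\ell,x)$ meets $R$ exactly when
\[
S\text{ meets }R_0,\quad\text{or}\quad C_{s-1,s}\bigl(Y_S(s-1,x-1)\bigr)\text{ meets }R_s\text{ for some }1\le s\le\ell .
\]
By induction on $x$, the sample accepts $S$ exactly when $t\in Y_S(D',K)$. Apply Theorem~\ref{thm:structure} and the inclusion $Y_S(D',K)\subseteq C_{0,D'}(S)$. Averaging over roots and live sets proves the first assertion.

{\em Cost.} Fix a position in the recursion, and let $R'\subseteq V_i$ be the set created there. The path from the root to this position passes through at most $K+\rho$ tests and at most $K+1$ passages from a target $R$ to one of its sets $R_s$.

Fix $u\in V_i$ and follow its cascade forward along this path. If all jumps are correct, a cascade that meets $R_s$ also meets $R$. Each passage therefore contributes an additive error of at most $n^{-3}$. Each test contributes a factor of at most $\eta^{-1}$, by Lemma~\ref{lem:test}(b) and the independence above. Consequently
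\[
\Pr[u\in R']\le\eta^{-(K+\rho)}\Bigl(\Pr[t\in C_{i,D'}(\{u\})]+(K+1)n^{-3}\Bigr).
\]

Let $u$ be a copy of $v\in V$, or the node $v^*$. If $u$ activates $t$, then so does the seed $v$ in the original network. Averaged over roots and live sets, the probability on the right is therefore at most $\sigma^*/a$. Also $(K+1)n^{-3}\le1/n\le\sigma^*/a$. Summing over positions and copies shows that $v$ occurs in the sample with probability at most $Q\sigma^*/a$.

Finally, all work is done at nodes that occur in the sample. This includes the reverse searches in odd layers, which output every node they visit. The work at $v$ is at most $Q_0^{O(1)}(1+\deg v)$. Summing over $v$ and enlarging $Q$ gives the time bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Draw $\lceil\gamma a\ln n/(\eps^2H)\rceil$ independent samples, for a large constant $\gamma$. Let $\hat\sigma(S)$ be $a$ times the fraction that accept $S$. By Lemma~\ref{lem:sample}, the bias is at most $\eps\sigma(S)/2+n^{-2}$, and $n^{-2}\le\eps H/4$. By the Chernoff bound, the deviation from the mean is at most $(\eps/4)\max\{\sigma(S),H\}$ with probability at least $1-n^{-5}$.

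The construction time follows from the same lemma, after absorbing $\log n$ into $Q$. For each node, keep a list of the stored sets that contain it. A sample rejects $S$ if $S$ meets none of its stored sets, so a query evaluates only the samples found in the lists of $S$. The occurrence bound in Lemma~\ref{lem:sample} gives the query time, again after enlarging $Q$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $H=a,a/2,a/4,\dots$, build the structure of Theorem~\ref{thm:scale} with error $1/2$ and query every singleton. Stop when some estimate is at least $2H$, or when $H<2$. All these estimates are accurate except with probability $O(n^{-4}\log n)$.

Suppose that they are accurate. An estimate of at least $2H$ implies $\sigma^*\ge H$. Such an estimate must occur once $H\le\sigma^*/4$. Since $1\le\sigma^*\le a$, the final scale satisfies $\sigma^*/8\le H\le2\sigma^*$. A fresh structure at this scale, with error $\eps/2$, has the required accuracy. The proofs above apply unchanged to this halved error.

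The expected costs of the stages sum to $O(Q\eps^{-2}(m+n))$. If the search fails, the expected cost grows by a factor of at most $O(n)$, because $H\ge1$. This event is too rare to affect the bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
If $D=O(\log n)$ and $\log(1/\eps')=O((\log n)^{0.99})$, then the overhead for error $\eps'$ satisfies
\[
\log Q=O\bigl((\log n)^{1-c/100}\log\log n\bigr)=o(\log n).
\]
Part (a) follows from Theorem~\ref{thm:main} and a union bound.

For (b), note that $\sigma$ is nondecreasing and submodular: apply~\cite{MR10} for fixed live sets, and average. Run the greedy algorithm, building a fresh oracle with error $\eps'=\eps/(2k)$ in each round. Let $\mathrm{OPT}$ be the optimal spread. With probability at least $1-1/n$, all of the at most $kn$ queries have error at most $\eps'\mathrm{OPT}$.

Each chosen marginal gain is then within $2\eps'\mathrm{OPT}$ of the largest. The usual greedy recurrence gives spread at least $(1-1/e-2k\eps')\mathrm{OPT}$. The expected time is $O(k^4Q\eps^{-2}(m+n))=(m+n)n^{o(1)}$.
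\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:redraw}]
Create nodes $(v,s)$ for $0\le s\le\tau$ and $(v,s)'$ for $1\le s\le\tau$. The node $(v,s)'$ applies the rule of $v$ to the nodes $(u,s-1)$. For $s\ge1$, the node $(v,s)$ is the OR of $(v,s-1)$ and $(v,s)'$. This is a strict threshold network of depth at most $\tau$ and size $O((m+n)(\tau+1))$.

Give $(v,s)$ weight $g(s)-g(s+1)$, and give primed nodes weight $0$. The spread of $S\times\{0\}$ is then $\psi(S)$. Because $g$ is nonincreasing and the rounds are identically distributed, no copy of $v$ has larger spread than $(v,0)$. Hence $\sigma^*=\max_v\psi(\{v\})\ge1$. Apply the proof of Corollary~\ref{cor:log}, with seeds restricted to $V\times\{0\}$.
\end{proof}

\end{document}
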